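\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Pt}{\widetilde{\mathbb P}}
\newcommand{\T}{\mathbb T}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Bc}{\mathcal B}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Vf}{\mathbf V}
\newcommand{\Hf}{\mathbf H}
\newcommand{\Xf}{\mathbf X}
\newcommand{\wt}{\widetilde}
\newcommand{\loc}{\mathrm{loc}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title[Navier--Stokes equations with memory: the critical decay rate]{On the critical decay rate in the stabilization of 2D and 3D Navier--Stokes equations with memory around a smooth steady state}
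\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the Navier--Stokes equations with viscosity $\eta$ and memory kernel $\kappa e^{-\lambda t}$, the linearized spectrum accumulates at $-\nu_0$, where $\nu_0=\lambda+\kappa/\eta$. We ask whether linear feedback can make small $H^1$ perturbations of a smooth steady flow $U$ and of its memory decay at the rate $\nu_0$ itself. We attach a Lyapunov exponent $\Lambda(U)$ to the rays along which short waves of memory travel. If $\Lambda(U)>\nu_0$, no bounded feedback with values in $H^2$ attains the rate. If $\Lambda(U)<\nu_0$ and the shear at the wall is less than $2\nu_0$, a finite-rank feedback does, and under a non-resonance condition it can be supported in any open set. We also prove a Weyl law for the accumulating eigenvalues and an asymptotic lower bound for the sum of their real parts, which is exact in dimension three or if $U\ne0$ almost everywhere. For fast flows, it shows that infinitely many eigenvalues stay to the right of $-\nu_0$ under every finite-rank feedback. For shear flows on the two-dimensional torus, the threshold for smooth finite-rank feedback is the speed $\sqrt{\kappa+\eta\lambda}$.
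\end{abstract}
\maketitle

\noindent\textbf{Keywords.} Navier--Stokes equations with memory; Feedback stabilization; Critical decay rate; Weyl law; Trace formula.\\[1mm]
\noindent\textbf{MSC Classification (2020).} 35Q30 $\cdot$ 93D15 $\cdot$ 35P20 $\cdot$ 76A10

\section{Introduction}
A steady Newtonian flow can be locally stabilized at any exponential rate by finitely many interior actuators. A fluid with memory has a limit: its stored stress relaxes, at small scales, at a rate fixed by the material. This article asks whether feedback can reach that rate. The answer depends on the speed and the geometry of the steady flow.

\subsection{Model problem and formulation}
Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and connected, with smooth boundary $\Gamma$, and let $\Oc\subset\Omega$ be open and non-empty. For $\eta,\kappa,\lambda>0$, consider
\begin{equation}\label{model}
\left\{\begin{aligned}
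&y_t-\eta\Delta y+(y\cdot\nabla)y+\nabla\mathsf p-\kappa\Delta m=f_\infty+u,\qquad \nabla\cdot y=0,\\
&m(t)=e^{-\lambda t}m_0+\int_0^te^{-\lambda(t-s)}y(s)\,ds,\\
&y|_\Gamma=0,\qquad y(0)=y_0 .
\end{aligned}\right.
\end{equation}
Here $u$ is the control and $m_0$ records the motion before $t=0$. The case $m_0=0$ is the model of Akram, Bag and Mohan \cite{ABM}. Throughout, $U\in C^\infty(\overline\Omega)^d$ is a steady state:
\[
-(\eta+\kappa/\lambda)\Delta U+(U\cdot\nabla)U+\nabla\mathsf p_\infty=f_\infty,\qquad\nabla\cdot U=0,\qquad U|_\Gamma=0 .
\]
Every smooth solenoidal field vanishing on $\Gamma$ is a steady state for some force. We write $DU$ for the Jacobian matrix, $S$ for its symmetric part, and $s_{\max}(x)$ for the largest eigenvalue of $S(x)$.

Let $\Pb$ be the Leray projection, $A$ the Stokes operator, and $H_s=D(A^{s/2})$ the associated scale of spaces, with inner products $(\cdot,\cdot)_s$. Put $\Hf=H_0\times H_0$ and $\Vf=H_1\times H_1$. The perturbations $z=y-U$ and $w=m-U/\lambda$ satisfy
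\begin{equation}\label{pert}
z'+A(\eta z+\kappa w)+\Pb[(U\cdot\nabla)z+DU\,z+(z\cdot\nabla)z]=\Pb u,\qquad w'+\lambda w=z .
\end{equation}
Set $\nu_0=\lambda+\kappa/\eta$. A \emph{feedback} is a real operator $K\in\Lc(\Vf,L^2(\Omega)^d)$. We say that $K$ \emph{attains the critical rate} if there are $\rho,C>0$ such that, whenever $\|(z_0,w_0)\|_\Vf\le\rho$, system \eqref{pert} with $u=K(z,w)$ has a global mild solution with
\begin{equation}\label{goal}
\|(z(t),w(t))\|_\Vf\le Ce^{-\nu_0t}\|(z_0,w_0)\|_\Vf\quad\text{for all }t\ge0 .
\end{equation}

\subsection{Literature survey and motivations}
For Newtonian fluids, see \cite{BT,BaT}. With exponential memory, stabilization around rest at every rate below the accumulation point of the spectrum is due to Dharmatti, Manna and Mukherjee \cite{DMM} for linear equations, and to Akram and Mitra \cite{AM} for the Burgers equation. An early study of the spectrum of small viscoelastic oscillations is \cite{Mil}. Khan, Mahajan and Rodrigues \cite{KMR} allow reaction and convection terms in linear parabolic equations and reach the rate of the kernel. For a one-dimensional heat equation with advection and memory, Sistla and Natarajan \cite{SN} find two branches of eigenvalues tending to the accumulation point, and construct Riccati feedbacks.

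The closest work is \cite{ABM}. It obtains every rate below $\nu_0$ around rest, and every rate below $\lambda$ around a small steady state. Its spectral analysis concerns the operator with the convection terms removed. That operator has finitely many non-real eigenvalues, and finitely many eigenvalues to the right of $-\nu_0$ \cite[Theorem 2.2]{ABM}. The second property suggests that finitely many actuators could attain $\nu_0$ itself. We ask whether these properties survive around a moving fluid, and for which flows the critical rate is attained. To our knowledge, neither question has been studied.

\subsection{Contributions, Methodology, and Novelty}
For $\xi\ne0$, let $\omega=\xi/|\xi|$ and $\mathsf R=I-2\omega\otimes\omega$. Consider the \emph{ray system}
\begin{equation}\label{rays}
\dot x=-\mathsf R\,U(x),\qquad\dot\xi=DU(x)^{\top}\xi,\qquad\dot a=\mathsf R\,DU(x)\,a+\eta^{-1}(U(x)\cdot\omega)^2a .
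\end{equation}
It preserves $\Omega$, $\Gamma$ and the relation $a\perp\xi$. Define
\[
\Lambda(U)=\lim_{s\to\infty}\frac1s\log\sup|a(s)|,\qquad I(U)=\int_\Omega|U|^{d-2}\big(|U|^2-2(\kappa+\eta\lambda)\big)\,dx .
\]
The supremum is over $x(0)\in\overline\Omega$ and orthogonal unit vectors $\xi(0),a(0)$. The limit exists by submultiplicativity. We use three hypotheses:
\begin{itemize}
\item[(H1)] $\Lambda(U)<\nu_0$, and $|\partial_nU|<2\nu_0$ on $\Gamma$.
\item[(H2)] The equation $\Pb[(U\cdot\nabla)v+DU\,v]=\nu_0v$ in $H_{-1}$ has no non-zero solution $v\in H_0$.
\item[(H3)] $|U|^2+\eta s_{\max}<\kappa+\eta\lambda$ on $\overline\Omega$.
\end{itemize}
Our results are the following.
\begin{enumerate}
\item Under (H1), a finite-rank feedback attains the critical rate. It can be supported in $\Oc$ under (H1) and (H2), or under (H3) alone. If $\Lambda(U)>\nu_0$, no bounded feedback with values in $H^2(\Omega)^d$ attains it, whatever its rank or support (Theorem \ref{main}).
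\item Whenever $U\not\equiv0$, infinitely many non-real eigenvalues accumulate at $-\nu_0$, and they obey a Weyl law. If $I(U)>0$, infinitely many lie to the right of $-\nu_0$. No finite-rank feedback changes either fact (Theorem \ref{spec}).
\item For $m_0=0$, a smooth steady state that is small in $C^1$, and small initial velocity, the rates below $\lambda$ of \cite{ABM} improve to $\nu_0$ (Theorem \ref{zero}).
\item On the torus there is no wall condition. For planar shear flows and smooth finite-rank feedback, the threshold is $\max|U|=\sqrt{\kappa+\eta\lambda}$ (Theorem \ref{torus}).
\end{enumerate}
We do not decide the case $\Lambda(U)=\nu_0$, nor whether the wall condition and (H2) are necessary. The criterion in terms of $\Lambda$ refers to the norm in \eqref{goal}, with both velocity and memory perturbed.

The method is to separate a compact slow operator from the parabolic part, by a Riccati transformation in the manner of Chang \cite{Chang}. The leading term of this operator is skew-adjoint of order $-1$. It moves a wave of frequency $|\xi|$ across the domain in a time of order $|\xi|^2$. The terms of order $-2$ damp or amplify the wave on the same time scale, and this produces \eqref{rays}.

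Several ideas are borrowed. On the set $U\cdot\xi=0$, system \eqref{rays} is the time reversal of the bicharacteristic-amplitude system of the Euler equations \cite{FV,LH}. Averaging along rays, and the comparison of eigenvalues with phase-space means, follow the work of Lebeau \cite{Leb} and Sj\"ostrand \cite{Sj} on damped waves. The passage from resolvent bounds to time integrability is Kato's \cite{Kato}. What is new is the slow dynamics for this system, the resulting threshold, and the trace formula.

\subsection{Organization}
Section \ref{sec:lin} treats the spectrum and the stabilizability of the linearized system. Section \ref{sec:full} treats the non-linear system. Appendix \ref{app} concerns periodic flows.

\section{Linearized System}\label{sec:lin}
In this section all spaces are complexified. Let $P_n$ be the projection onto the first $n$ Stokes eigenfunctions, and put
\[
b=\kappa/\eta,\qquad\beta=\kappa/\eta^2,\qquad M=\Pb(U\cdot\nabla+DU)-\nu_0 .
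\]
The operator $M$ is bounded from $H_1$ to $H_0$ and from $H_0$ to $H_{-1}$. We multiply $z$ and $w$ by $e^{\nu_0t}$, keeping their names, and set $f=e^{\nu_0t}u$, $q=z+bw$ and $Y=(q,w)$. The linearization of \eqref{pert} becomes
\begin{equation}\label{lin}
Y'=\Gc Y+\Bc f,\qquad\Gc Y=\big(-(\eta A+M-b)q+bMw,\ q\big),\qquad\Bc f=(\Pb f,0).
\end{equation}
We regard a feedback as acting on $Y$ and write $\Gc_K=\Gc+\Bc K$. The critical rate now corresponds to boundedness of $e^{t\Gc_K}$ on $\Vf$.

\subsection{Analytic Semigroup and Slow Operator}
Consider $\Gc_K$ on $\Xf=H_{-1/2}\times H_1$, with domain $H_{3/2}\times H_1$. The interpolation space of exponent $3/4$ is $\Vf$, and $\Gc_K-\operatorname{diag}(-\eta A,0)\in\Lc(\Vf,\Xf)$. Hence $\Gc_K$ generates an analytic semigroup on $\Xf$ \cite{Henry}. It is strongly continuous on $\Vf$, and
\begin{equation}\label{smooth}
\|e^{t\Gc_K}\|_{\Lc(\Xf,\Vf)}\le Ct^{-3/4}\quad\text{for }0<t\le1 .
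\end{equation}
If $Y(0)\in\Vf$ and $f$ is locally square integrable, maximal regularity for $A$ gives $q\in L^2(H_2)\cap H^1(H_0)$ on bounded intervals. This justifies the energy identities below.

We say that an operator on $H_0$ \emph{gains $k$ derivatives} if it maps $H_0\cap H^j_\loc(\Omega)$ continuously into $H_0\cap H^{j+k}_\loc(\Omega)$ for all integers $j\ge0$. Define
\[
N=A^{-1}\Pb(U\cdot\nabla),\qquad T_0=N+A^{-1}\Pb(DU-\nu_0)-\eta^{-1}N^2 .
\]
The operator $N$ is skew-adjoint on $H_1$.

\begin{Lemma}[slow operator]\label{slow}
There is a real $T\in\Lc(H_0,H_1)\cap\Lc(H_1,H_2)$ such that, with $p=q-Tw$, system \eqref{lin} reads
\begin{equation}\label{tri}
w'=Tw+p,\qquad p'+Lp=Fw+\Pb f,\qquad L=\eta A+M-b+T,
\end{equation}
where $F\in\Lc(H_0)$ and $F=P_nF$ for some $n$. Moreover, $T$ gains one derivative, and $E=T-\beta T_0$ is compact from $H_0$ to $H_2$ and gains three derivatives.
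\end{Lemma}

\begin{proof}
For any $T$ with these mapping properties, substitution gives \eqref{tri} with
\begin{equation}\label{F}
F=(M+T)(b-T)-\eta AT .
\end{equation}
We solve
\begin{equation}\label{ric}
T=\eta^{-1}(1-P_n)A^{-1}(M+T)(b-T).
\end{equation}
The norm of $(1-P_n)A^{-1}:H_{-1}\to H_0$ tends to zero. So for large $n$ the right side is a contraction of the unit ball of $\Lc(H_0)$. For its fixed point, $F=P_n(M+T)(b-T)$. Equation \eqref{ric} shows first that $T:H_0\to H_1$, and then that $T:H_1\to H_2$.

Let $M_1=A^{-1}M$. By interior regularity for the Stokes system, $M_1$ and $N$ gain one derivative, while $A^{-1}$ and $M_1-N$ gain two. Induction on $j$ in \eqref{ric} shows that $T$ gains one. We have
\[
T=\beta M_1-\eta^{-1}M_1T+E_1,\qquad E_1=\eta^{-1}A^{-1}[T(b-T)-F].
\]
Substituting this identity into itself gives
\[
E=E_1-\eta^{-1}M_1E_1+\eta^{-2}M_1^2T-\beta\eta^{-1}\big[(M_1-N)M_1+N(M_1-N)\big].
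\]
Each term is compact from $H_0$ to $H_2$ and gains three derivatives.
\end{proof}

To use pseudodifferential calculus (see \cite{Zw}), place $\overline\Omega$ in a large flat torus $\T$ and extend $U$ smoothly. Let $|D|=(-\Delta)^{1/2}$, and let $\Pt$ project onto solenoidal fields of mean zero. Its symbol is $\pi_\xi=I-\omega\otimes\omega$. Extension by zero embeds $H_0$ in the range of $\Pt$. It embeds $H_1$ isometrically in $\wt V=\Pt H^1(\T)^d$, normed by $\|\nabla\cdot\|_{L^2}$. Let $J:\wt V\to H_1$ be the orthogonal projection. With $\partial_U=U\cdot\nabla+\frac12\operatorname{div}U$, put
\[
\wt N=|D|^{-2}\Pt\partial_U\Pt,\qquad\wt T_0=\wt N+|D|^{-2}\Pt(DU-\nu_0)\Pt-\eta^{-1}\wt N^2,\qquad\widehat T=|D|\wt T_0|D|^{-1}.
\]
We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\T)^d$.

Let $X$ be the vector field in $(x,\xi)$ given by \eqref{rays}. For a real symmetric matrix symbol $g=\pi_\xi g\pi_\xi$, set
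\[
\Dc g=\pi_\xi\big(Xg+g\Theta+\Theta^\top g\big)\pi_\xi,\qquad\Theta=DU+\big(\eta^{-1}(U\cdot\omega)^2-\nu_0\big)I .
\]
Since $g\mathsf R=g$, solutions of \eqref{rays} with $a\perp\xi$ satisfy
\begin{equation}\label{along}
\frac d{ds}\big(e^{-2\nu_0s}\,ga\cdot a\big)=e^{-2\nu_0s}\,(\Dc g)a\cdot a .
\end{equation}

\begin{Lemma}\label{symbol}
\textup{(a)} We have $Nw=J\wt Nw$ for $w\in H_0$. The operator $1-J$ maps $\wt V$ continuously into $C^\infty(\Omega)^d$. The operators $A^{-1}-|D|^{-2}$ and $T_0-\wt T_0$ map $H_0$ continuously into $C^\infty(\Omega)^d$.

\textup{(b)} Let $G=\Pt G\Pt$ be a classical pseudodifferential operator of order zero with principal symbol $g$. Then $G\widehat T+\widehat T^*G$ has order $-2$ and principal symbol $|\xi|^{-2}\Dc g$. If instead $g$ has compact support in $\{\xi\ne0\}$ and $G_h=\Pt\operatorname{Op}_h(g)\Pt$ is its semiclassical Weyl quantization, then
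\[
G_h\widehat T+\widehat T^*G_h=h^2\,\Pt\operatorname{Op}_h(|\xi|^{-2}\Dc g)\Pt+O_{\Lc(L^2)}(h^3).
\]
\end{Lemma}

\begin{proof}
(a) Testing against $H_1$ gives $Nw=J\wt Nw$. In the same way, $A^{-1}\Pb v=J|D|^{-2}\Pt v$ for $v\in L^2(\Omega)^d$. For $v\in\wt V$, the field $(1-J)v$ solves the homogeneous Stokes system in $\Omega$, so it is smooth there. Finally,
\[
N^2-\wt N^2=(J-1)\wt NJ\wt N+\wt N(J-1)\wt N,
\]
and $\wt N$ is pseudolocal.

(b) Write $\widehat T=\Pt(N_0+R)\Pt$, where $N_0=|D|^{-1}\partial_U|D|^{-1}$ and $R$ has order $-2$ and principal symbol $|\xi|^{-2}\Theta$. The operator $N_0$ is skew-adjoint, so
\[
G\widehat T+\widehat T^*G=\Pt\big([G,N_0]+GR+R^*G\big)\Pt .
\]
It is also scalar, with principal symbol $i\,U\cdot\xi/|\xi|^2$. Hence $[G,N_0]$ has order $-2$ and principal symbol
\[
\partial_x\frac{U\cdot\xi}{|\xi|^2}\cdot\partial_\xi g-\partial_\xi\frac{U\cdot\xi}{|\xi|^2}\cdot\partial_xg=|\xi|^{-2}Xg .
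\]
The semiclassical computation is the same, since $\Pt$, $h^{-1}N_0$ and $h^{-2}R$ are semiclassical operators microlocally away from $\xi=0$.
\end{proof}

\subsection{Spectral Analysis}
Put $\gamma_2=1/(8\pi)$, $\gamma_3=1/(12\pi^2)$, $\ell_2(r)=\log(1/r)$ and $\ell_3(r)=1/r$.

\begin{Theorem}[Weyl law and trace formula]\label{spec}
Let $K$ be a finite-rank feedback, possibly zero. The spectrum of $\Gc_K$ consists of $0$ and of isolated eigenvalues of finite multiplicity. Fix $r_0>0$, and let $(\delta_j)$ list the eigenvalues with $0<|\delta|<r_0$, with algebraic multiplicity. Then, as $r\downarrow0$,
\begin{equation}\label{weyl}
r^d\,\#\{j:|\Im\delta_j|>r\}\longrightarrow\gamma_d\beta^d\int_\Omega|U|^d\,dx,
\end{equation}
and
\begin{equation}\label{trace}
\liminf_{r\downarrow0}\frac1{\ell_d(r)}\sum_{|\Im\delta_j|>r}\Re\delta_j\ \ge\ \frac{d\gamma_d\beta^{d-1}}{\eta}\,I(U).
\end{equation}
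If $d=3$, or if $U\ne0$ almost everywhere, the limit in \eqref{trace} exists and equality holds. In all cases, $I(U)>0$ implies that infinitely many $\delta_j$ have positive real part.
\end{Theorem}

Let $\Sigma_k$ and $\Sigma_k^0$ be the classes of compact operators whose singular values $s_j$ are $O(j^{-k/d})$ and $o(j^{-k/d})$, respectively. The embeddings $H_{s+1}\subset H_s$ belong to $\Sigma_1$. Hence $N\in\Sigma_1$, $T_0-N\in\Sigma_2$ and $E\in\Sigma_2^0$ on $H_1$. For a compact self-adjoint $W$, let $n(s,W)$ count the eigenvalues greater than $s$. Put $\mathfrak c(W)=\lim_{s\downarrow0}s^{d/2}n(s,W)$ when the limit exists. We use four known facts.
\begin{itemize}
\item[(F1)] If $\mathfrak c(W_k)$ exists and $\limsup_jj^{2/d}s_j(W-W_k)\to0$ as $k\to\infty$, then $\mathfrak c(W)=\lim_k\mathfrak c(W_k)$. In particular, terms in $\Sigma_2^0$ do not affect $\mathfrak c$. This follows from Ky Fan's inequalities.
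\item[(F2)] For a self-adjoint classical matrix pseudodifferential operator on $\T$ of order $-2$, with principal symbol $\sigma$, one has $\mathfrak c=d^{-1}(2\pi)^{-d}\int_\T\int_{\mathbb S^{d-1}}\operatorname{tr}\sigma_+^{d/2}$ (Birman and Solomyak \cite{BS}; see \cite[(1.6)]{Ponge}).
\item[(F3)] If $Z$ is compact, with non-zero eigenvalues $(\mu_j)$, there is an orthonormal system $(e_j)$ with $(Ze_j,e_j)=\mu_j$ such that $Z-\sum_j\mu_j(\cdot,e_j)e_j$ is quasinilpotent (West \cite{West}).
\item[(F4)] A compact quasinilpotent operator whose real part is Hilbert--Schmidt is itself Hilbert--Schmidt \cite[Chapter III]{GK}.
\end{itemize}

\begin{Lemma}\label{count}
For $\tau\in\mathbb R$, let $W_\tau=(1+\tau/\eta)N^*N+\tau A^{-1}\Pb(S-\nu_0)$ on $H_1$. Then $\mathfrak c(W_\tau)=c(\tau)$, where
\[
c(\tau)=\frac1{d(2\pi)^d}\int_\Omega\int_{\mathbb S^{d-1}}\operatorname{tr}\Big[\pi_\xi\big((1+\tau/\eta)(U\cdot\omega)^2+\tau(S-\nu_0)\big)\pi_\xi\Big]_+^{d/2}d\omega\,dx .
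\]
We have $c(0)=\gamma_d\int_\Omega|U|^d$, and the left derivative at zero is $c'(0^-)=d\gamma_dI(U)/(2\eta)$. The derivative is two-sided if $d=3$ or if $U\ne0$ almost everywhere.
\end{Lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\Omega)$, $0\le\chi\le1$, equal to one outside a thin collar of $\Gamma$. On $\wt V$, put $N_\chi=|D|^{-2}\Pt\chi U\cdot\nabla$ and $S_\chi=|D|^{-2}\Pt\chi(S-\nu_0)$. After conjugation by $|D|$, (F2) applies to $(1+\tau/\eta)N_\chi^*N_\chi+\tau S_\chi$. The resulting coefficient tends to $c(\tau)$ as the collar shrinks.

By Lemma \ref{symbol}(a), the operators $N_\chi(1-J)$, $N_\chi^*(1-J)$ and $S_\chi(1-J)$ are smoothing. We may therefore replace $N_\chi$ and $S_\chi$ by $JN_\chi J$ and $JS_\chi J$. The norm of $N-JN_\chi J:H_1\to H_2$ is at most $\|(1-\chi)U\|_\infty$, which tends to zero. The quadratic form of $A^{-1}\Pb(S-\nu_0)-JS_\chi J$ is bounded in modulus by $C\langle\psi w,w\rangle$, where $0\le\psi\le1$ is smooth on $\T$ and equals one on the collar. By (F2) and the min-max principle, this difference satisfies $\limsup j^{2/d}s_j\le C|\operatorname{supp}\psi|^{2/d}$. Now (F1) gives $\mathfrak c(W_\tau)=c(\tau)$.

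In both dimensions,
\[
\int_{\mathbb S^{d-1}}|U\cdot\omega|^d\,d\omega=\pi|U|^d,\qquad\int_{\mathbb S^{d-1}}|U\cdot\omega|^{d-2}\,d\omega=2\pi|U|^{d-2},\qquad\gamma_d=\frac{(d-1)\pi}{d(2\pi)^d}.
\]
This gives $c(0)$. Since $\operatorname{tr}S=0$, dominated convergence gives
\[
c'(0^-)=\frac1{2(2\pi)^d}\int_\Omega\int_{\mathbb S^{d-1}}|U\cdot\omega|^{d-2}\Big[(d-1)\big(\eta^{-1}(U\cdot\omega)^2-\nu_0\big)-S\omega\cdot\omega\Big]d\omega\,dx .
\]
Up to a null set, the integrand of $c$ fails to be differentiable at $\tau=0$ only when $d=2$ and $U(x)=0$. At almost every such $x$ we have $S=0$. The integrand is then $(-\tau\nu_0)_+$, whose left derivative agrees with the formula.

For $d=2$, the term in $S$ has zero mean on the circle. For $d=3$, its integral over the sphere is a constant multiple of $SU\cdot U/|U|=U\cdot\nabla|U|$, whose integral over $\Omega$ vanishes. The other terms give $d\gamma_dI(U)/(2\eta)$.
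\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
In the variables $(p,w)$, the operator $\Gc_K$ is a finite-rank perturbation of $\Gc_0(p,w)=(-Lp,\,p+Tw)$. Since $L$ has compact resolvent and $T$ is compact, $\delta-\Gc_K$ is Fredholm exactly when $\delta\ne0$. The analytic Fredholm theorem gives the first assertion.

Changing $r_0$ affects finitely many eigenvalues. So assume that $r_0>\|T\|_{\Lc(H_1)}$ and that $\Gc_K$ has no spectrum on $|\delta|=r_0$. In $\Gc_0$, modify $L$ by a finite-rank operator so that it has no spectrum in $|\delta|\le r_0$. The Riesz projection of $\Gc_0$ for this disc then has range $\{0\}\times H_1$, where $\Gc_0$ acts as $T$. Choose an equivalent inner product on $\Xf$ that agrees with $(\cdot,\cdot)_1$ on this range and makes it orthogonal to the kernel. Put
\[
Z=\frac1{2\pi i\beta}\oint_{|\delta|=r_0}\delta\,(\delta-\Gc_K)^{-1}\,d\delta .
\]
The non-zero eigenvalues of $Z$ are $\delta_j/\beta=:x_j+iy_j$. The resolvents of $\Gc_K$ and $\Gc_0$ differ by a continuous family of bounded rank. Hence $Z-(0\oplus T/\beta)$ is of trace class, and so lies in $\Sigma_2^0$. It follows that $\Re Z\in\Sigma_2$, $\Im Z\in\Sigma_1$, and
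\begin{equation}\label{ZW}
(\Im Z)^2+\tau\Re Z-(0\oplus W_\tau)\in\Sigma_2^0 .
\end{equation}

Take $(e_j)$ from (F3) and put $Z_0=\sum_j(x_j+iy_j)(\cdot,e_j)e_j$. Since $d\le3$, the operator $\Re Z$ is Hilbert--Schmidt. So is $\Re Z_0$, because $x_j=((\Re Z)e_j,e_j)$. By (F4), $Z-Z_0$ is Hilbert--Schmidt, and hence lies in $\Sigma_1^0$. Thus $(\Im Z_0)^2-(\Im Z)^2\in\Sigma_2^0$, and
\[
\#\{j:|y_j|>r\}=(c(0)+o(1))\,r^{-d}.
\]
This is \eqref{weyl}.

Whenever $\mathfrak c(W)$ exists,
\[
\operatorname{Tr}(W-r^2)_+=\int_{r^2}^\infty n(s,W)\,ds=(2\mathfrak c(W)+o(1))\,\ell_d(r).
\]
In particular, $\sum_{|y_j|>r}(y_j^2-r^2)=(2c(0)+o(1))\ell_d(r)$. Since $y_j^2\le((\Im Z)^2e_j,e_j)$, relation \eqref{ZW} also gives
\[
\sum_{|y_j|>r}(y_j^2-r^2+\tau x_j)\le\operatorname{Tr}\big((\Im Z)^2+\tau\Re Z-r^2\big)_+=(2c(\tau)+o(1))\,\ell_d(r).
\]
Subtracting, we obtain for each fixed $\tau$
\[
\tau\sum_{|y_j|>r}x_j\le\big(2c(\tau)-2c(0)+o(1)\big)\ell_d(r).
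\]
Divide by $\tau\ell_d(r)$ with $\tau<0$, and let $r\downarrow0$ and then $\tau\uparrow0$. Since $\ell_d(r/\beta)\sim\beta^{d-2}\ell_d(r)$, this gives \eqref{trace}. When $c$ is differentiable at zero, $\tau\downarrow0$ gives the matching upper bound. Finally, if $I(U)>0$, the sums in \eqref{trace} tend to $+\infty$, which requires infinitely many positive terms.
\end{proof}

\subsection{Stabilizability}
We first turn decay along rays into an energy inequality.

\begin{Lemma}\label{lyap}
Assume \textup{(H1)}. There is an equivalent inner product $\Ec$ on $H_1$, real on real fields, and there are $c,C,n$ such that, for $v\in H_2$ and $w\in H_1$,
\begin{gather}
|\Ec(v,w)|\le C\|v\|_2\|w\|_0,\qquad\Re\Ec(A^{-1}w,w)\ge c\|w\|_0^2,\label{E1}\\
\Re\Ec(Tw,w)\le-c\|w\|_0^2+C\|P_nw\|_0^2.\label{E2}
\end{gather}
\end{Lemma}

\begin{proof}
\emph{Step 1: the symbol.} Choose $s_*$ such that $e^{-2\nu_0s_*}|a(s_*)|^2\le\frac12|a(0)|^2$ on all rays. Define $g_1=\pi_\xi g_1\pi_\xi$ by
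\[
g_1(x(0),\xi(0))\,a(0)\cdot a(0)=\int_0^{s_*}e^{-2\nu_0s}|a(s)|^2\,ds .
\]
This symbol is smooth, even and homogeneous of degree zero in $\xi$, and $g_1\ge c\pi_\xi$. By \eqref{along}, $\Dc g_1\le-\frac12\pi_\xi$.

On $\Gamma$ we have $U=0$, and $DU=\partial_nU\otimes n$ with $\partial_nU\perp n$. Thus $s_{\max}=\frac12|\partial_nU|<\nu_0$ there. Since $\pi_\xi(X\pi_\xi)\pi_\xi=0$, it follows that near $\Gamma$
\[
\Dc\pi_\xi=2\pi_\xi\big(S+\eta^{-1}(U\cdot\omega)^2-\nu_0\big)\pi_\xi\le-c\pi_\xi .
\]
Let $\theta_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. Put
\[
\theta(x)=\theta_0\big(\varepsilon\log\operatorname{dist}(x,\Gamma)\big),\qquad g=\theta g_1+(1-\theta)\pi_\xi .
\]
Because $|U|\le C\operatorname{dist}(x,\Gamma)$, we have $|X\theta|\le C\varepsilon$. For small $\varepsilon$, therefore, $g\ge c\pi_\xi$ and $\Dc g\le-c\pi_\xi$ over $\overline\Omega$, and $g=\pi_\xi$ near $\Gamma$.

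\emph{Step 2: the inner product.} Let $G$ be a real symmetric classical pseudodifferential operator with principal symbol $|\xi|^2(g-\pi_\xi)$ and kernel compactly supported in $\Omega\times\Omega$. Set
\[
\Ec(v,w)=(v,w)_1+\langle Gv,w\rangle+C_1(v,w)_{-1}.
\]
The first bound in \eqref{E1} is immediate. The matrix $I-\pi_\xi+g$ is positive definite. By G\aa rding's inequality, $\Ec$ is an equivalent inner product for large $C_1$. By Lemma \ref{symbol}(a), $G(A^{-1}-|D|^{-2})$ is compact on $H_0$. A second use of G\aa rding's inequality gives the other bound in \eqref{E1}, since the term $C_1\|w\|_{-2}^2$ absorbs compact errors for large $C_1$.

\emph{Step 3: dissipation.} As $N$ is skew-adjoint and $N=J\wt N$,
\[
2\Re(T_0w,w)_1\le2\langle(S-\nu_0)w,w\rangle+2\eta^{-1}\|\nabla\wt Nw\|^2_{L^2(\T)} .
\]
The right side is the form of an operator of order zero with principal symbol $\Dc\pi_\xi$. Next apply Lemma \ref{symbol}(a), and Lemma \ref{symbol}(b) for $|D|^{-1}\Pt G\Pt|D|^{-1}$. Up to a form that is compact on $H_0$, $2\Re\langle GT_0w,w\rangle$ is the form of an operator of order zero with principal symbol $\Dc(g-\pi_\xi)$. The forms $\Ec(Ew,w)$ and $(T_0w,w)_{-1}$ are compact on $H_0$. Hence
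\[
2\Re\Ec(Tw,w)\le\beta\langle\Psi w,w\rangle+(\text{a compact form on }H_0),
\]
where $\Psi=\Pt\Psi\Pt$ has principal symbol at most $-c\pi_\xi$ over a neighbourhood of $\overline\Omega$.

Let $\psi\ge0$ be smooth, zero on $\overline\Omega$ and equal to one outside that neighbourhood. For large $C$, the operator $\Psi-C(1-\Pt)-C\psi$ has negative definite principal symbol on $\T$, and it has the same form as $\Psi$ on $H_0$. G\aa rding's inequality now gives \eqref{E2}, because for each $\varepsilon>0$ a compact form is bounded by $\varepsilon\|w\|_0^2+C\|P_nw\|_0^2$ for some $C$ and $n$.
\end{proof}

If $(\delta-\Gc)(q,w)=(f,0)$ with $\delta\ne0$ and $f\in H_0$, then $q=\delta w$, $w\in H_2$, and
\begin{equation}\label{pencil}
\eta\delta Aw+(\delta-b)(\delta+M)w=f .
\end{equation}
At $\delta=0$ the viscosity disappears from this equation, which is why the linearized Euler operator occurs in (H2).

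\begin{Lemma}\label{resolv}
Assume \textup{(H1)} and \textup{(H2)}, or assume \textup{(H3)}. There are $r_1,C>0$ such that \eqref{pencil} implies $\|w\|_0\le C\|f\|_0$ whenever $0<|\delta|\le r_1$ and $\Re\delta\ge0$.
\end{Lemma}

\begin{proof}
Assume (H1) and (H2). If the claim fails, there are solutions with $\delta_j\to0$, $\Re\delta_j\ge0$, $\|w_j\|_0=1$ and $f_j\to0$. Every weak limit of $(w_j)$ satisfies $Mw=0$, so $w_j\rightharpoonup0$. Thus $p_j=\delta_jw_j-Tw_j$ and $(\delta_j+L)p_j=Fw_j+f_j$ both tend to zero in $H_0$. Hence $p_j\to0$ in $H_2$. Lemma \ref{lyap} gives the contradiction
\[
0\le\Re\delta_j\,\Ec(w_j,w_j)=\Re\Ec(Tw_j+p_j,w_j)\le-c+o(1).
\]

Assume (H3), and let $|\delta|\le b/2$. Put $\epsilon=\eta\delta/(b-\delta)$. Then $\Re\delta\ge0$ implies $\Re\epsilon\ge-|\epsilon|^2/\eta$. From \eqref{pencil},
\[
\epsilon\|w\|_1^2=((\delta+M)w,w)_0+(b-\delta)^{-1}(f,w)_0 .
\]
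Take moduli, multiply by $|\epsilon|$, and use $|((U\cdot\nabla)w,w)_{L^2}|\le\|w\|_1\||U|w\|_{L^2}$. Young's inequality gives
\[
|\epsilon|^2\|w\|_1^2\le\||U|w\|_{L^2}^2+C|\delta|\big(\|w\|_0^2+\|f\|_0^2\big).
\]
The real part of the same identity then gives
\[
\int_\Omega\big(\nu_0-s_{\max}-\eta^{-1}|U|^2\big)|w|^2\,dx\le C\|f\|_0\|w\|_0+C|\delta|\big(\|w\|_0^2+\|f\|_0^2\big).
\]
Since $\eta\nu_0=\kappa+\eta\lambda$, the claim follows for small $r_1$.
\end{proof}

\begin{Proposition}\label{pos}
\textup{(a)} Under \textup{(H1)}, there is a feedback $K$, with values in the span of finitely many Stokes eigenfunctions, such that $e^{t\Gc_K}$ is bounded on $\Vf$.

\textup{(b)} Under \textup{(H1)} and \textup{(H2)}, or under \textup{(H3)}, the same holds for a finite-rank feedback with values in $C_c^\infty(\Oc)^d$.
\end{Proposition}

\begin{proof}
(a) Define $Q\in\Lc(H_0)$ by $(Qv,w)_0=\Ec(A^{-1}v,w)$. It is invertible by \eqref{E1}. With $C,n$ from \eqref{E2}, put $T_1=T-CA^{-1}Q^{-1}P_n$. Then $\Re\Ec(T_1w,w)\le-c\|w\|_0^2$. With $p=q-T_1w$, system \eqref{lin} takes the form \eqref{tri}, with operators $T_1,L_1,F_1$. By \eqref{F}, $F_1$ is bounded on $H_0$ and has finite rank.

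Take $f=-P_{n'}(F_1w+kp)$. For large $k$ and $n'$ we have $\Re(L_1p+kP_{n'}p,p)_1\ge\frac\eta2\|p\|_2^2$. Therefore
\[
\frac12\frac d{dt}\big(\Ec(w,w)+C_2\|p\|_1^2\big)\le-c\|w\|_0^2-\frac{C_2\eta}2\|p\|_2^2+\big(C+C_2\|(1-P_{n'})F_1\|\big)\|w\|_0\|p\|_2 .
\]
The right side is non-positive if first $C_2$ and then $n'$ are chosen large.

(b) By Lemma \ref{resolv} and sectoriality, $\Gc$ has finitely many non-zero eigenvalues in $\Re\delta\ge0$. Let $\Pi$ be their Riesz projection.

\emph{Step 1: forced solutions.} The function $(\delta-\Gc)^{-1}(1-\Pi)\Bc$, with values in $\Lc(H_0,\Hf)$, is holomorphic in $\Re\delta>0$. It is bounded near zero by Lemma \ref{resolv}, near infinity by sectoriality, and elsewhere by continuity. By the Paley--Wiener theorem, solutions of \eqref{lin} with $Y(0)=0$ satisfy
\begin{equation}\label{PW}
\|(1-\Pi)Y\|_{L^2(0,\infty;\Hf)}\le C\|f\|_{L^2(0,\infty;H_0)} .
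\end{equation}

\emph{Step 2: free solutions.} Let $\|Y_0\|_\Vf\le1$, with $Y_0=(q_0,w_0)$. All bounds in this step are on $(0,\infty)$ and are uniform in $Y_0$. Since $N$ is skew-adjoint and $T-\beta N\in\Lc(H_0,H_2)$, we have $\Re(Tw,w)_1\le C_0\|w\|_0^2$. Put $T_2=T-(C_0+1)A^{-1}$, and solve
\[
w'=T_2w+e^{-tA}(q_0-T_2w_0),\qquad w(0)=w_0 .
\]
The source is bounded in $L^2(H_2)\cap H^1(H_0)$. The energy identity in $H_1$ bounds $w$ in $L^2(H_0)$. Hence $q=w'$ is bounded in $L^2(H_1)$, and $p=q-Tw$ is bounded in $L^2(H_2)\cap H^1(H_0)$. So $Y^1=(q,w)$ solves \eqref{lin} with initial value $Y_0$ and a force $f^1=p'+Lp-Fw$ that is bounded in $L^2(H_0)$.

Moreover, $Y^1$ is bounded in $L^2(\Hf)$, and $\Gc Y^1=(Y^1)'-\Bc f^1$ is bounded in $L^2(\Xf)$. As $\Gc$ is invertible on the range of $\Pi$, the function $\Pi Y^1$ is bounded in $L^2(\Hf)$ too. Applying \eqref{PW} to $Y^1-e^{t\Gc}Y_0$, we find that $e^{t\Gc}(1-\Pi)Y_0$ is bounded in $L^2(\Hf)$. Every solution of \eqref{tri} with $f=0$ satisfies
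\[
\frac d{dt}\big(\|w\|_1^2+\|p\|_1^2\big)\le2C_0\|w\|_0^2-2\eta\|p\|_2^2+C\|p\|_2\big(\|p\|_1+\|w\|_0\big)\le C\|Y\|_\Hf^2 .
\]
Integrating, and using \eqref{smooth}, we conclude that for all $t>0$
\begin{equation}\label{bdd}
\|e^{t\Gc}(1-\Pi)\|_{\Lc(\Vf)}\le C,\qquad\|e^{t\Gc}(1-\Pi)\|_{\Lc(\Xf,\Vf)}\le C(1+t^{-3/4}).
\end{equation}

\emph{Step 3: the Hautus condition.} Let $(\phi,\psi)\in\Xf^*$ be an adjoint eigenvector belonging to an eigenvalue $\delta\ne0$. Testing on vectors $(q,0)$ shows that $\phi\ne0$. Testing on vectors $(\delta w,w)$ gives
\[
\eta\bar\delta A\phi+(\bar\delta-b)(\bar\delta+M^*)\phi=0 .
\]
So $\phi$ is smooth in $\Omega$. Taking the curl and using $\nabla\cdot\phi=0$, we see that $\Phi=(\phi,\operatorname{curl}\phi)$ satisfies $|\Delta\Phi|\le C(|\nabla\Phi|+|\Phi|)$. By Aronszajn's unique continuation theorem \cite{Ar}, $\phi$ cannot vanish on $\Oc$.

Hence there are finitely many real fields in $C_c^\infty(\Oc)^d$ for which the system on the range of $\Pi$ satisfies the Hautus condition. Pole placement gives a real feedback $K=K\Pi$, with values in their span, under which $\Pi Y$ decays exponentially. So does $KY$. Duhamel's formula and \eqref{bdd} then bound $(1-\Pi)Y$ in $\Vf$.
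\end{proof}

The converse holds even for open-loop controls acting on all of $\Omega$.

\begin{Proposition}\label{neg}
Suppose that there is $C_*$ such that each $Y_0\in\Vf$ admits a control $f$ for which the solution of \eqref{lin} satisfies
\[
\|Y\|_{L^\infty(0,\infty;\Vf)}+\|f\|_{L^\infty(0,\infty;H^2(\Omega)^d)}\le C_*\|Y_0\|_\Vf .
\]
Then $\Lambda(U)\le\nu_0$.
\end{Proposition}

\begin{proof}
\emph{Step 1: interior regularity.} Consider such solutions with $\|Y_0\|_\Vf=1$. All bounds below are uniform over them. In $\Omega$, equation \eqref{tri} gives
\[
(\partial_t-\eta\Delta)\operatorname{curl}p=\operatorname{curl}\big[f+Fw-(U\cdot\nabla+DU-\nu_0-b+T)p\big].
\]
Suppose that $p$ is bounded in $H^s_\loc(\Omega)$ for $t\ge t_0$, where $1\le s\le3$. For $\chi\in C_c^\infty(\Omega)$, the field $\chi\operatorname{curl}p$ then solves a heat equation with source bounded in $H^{s-2}$. So it is bounded in $H^{s-1/2}$ for $t\ge t_0+1/5$. As $p$ is solenoidal, it is bounded in $H^{s+1/2}_\loc(\Omega)$ for these times. Starting from $s=1$, five steps bound $p$ in $H^{7/2}_\loc(\Omega)$ for $t\ge1$.

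By Lemmas \ref{slow} and \ref{symbol}(a), the field $w'-\beta\wt T_0w=p+Ew+\beta(T_0-\wt T_0)w$ is therefore bounded in $\wt V\cap H^{7/2}_\loc(\Omega)$ for $t\ge1$. Thus $v=|D|w$ satisfies
\begin{equation}\label{veq}
v'=\beta\widehat Tv+e,\qquad e\text{ bounded in }L^2(\T)\cap H^{5/2}_\loc(\Omega)\text{ for }t\ge1 .
\end{equation}

\emph{Step 2: an almost conserved quantity.} Fix $s_*>0$ and a ray starting from $(x_0,\xi_0,a_0)$, with $x_0\in\Omega$ and $\xi_0,a_0$ orthonormal. Introduce the time $\sigma$ by $d\sigma=|\xi|^2ds$, and let $\sigma_*$ correspond to $s_*$ on this ray. Set $g_{\sigma_*}=\vartheta\pi_\xi$, where $0\le\vartheta\le1$ is smooth, equals one at $(x(s_*),\xi(s_*))$, and has small support. Transport this symbol backwards, keeping $e^{-2\nu_0s}g_\sigma a\cdot a$ constant on rays. For $0\le\sigma\le\sigma_*$, the supports stay in a compact subset of $\Omega\times\{\xi\ne0\}$. By \eqref{along},
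\[
\partial_\sigma g_\sigma+|\xi|^{-2}\Dc g_\sigma=0,\qquad g_0(x_0,\xi_0)a_0\cdot a_0=e^{-2\nu_0s_*}|a(s_*)|^2 .
\]
Let $G_h(\sigma)=\Pt\operatorname{Op}_h(g_\sigma)\Pt$. By \eqref{veq}, $\|G_h(\sigma)e\|_{L^2}=O(h^{5/2})$. Lemma \ref{symbol}(b) therefore gives
\[
\frac d{dt}\big\langle G_h(\beta h^2(t-1))v,v\big\rangle=O(h^{5/2})\quad\text{for }1\le t\le1+\sigma_*/(\beta h^2).
\]
Since $\|G_h(\sigma_*)\|\le1+o(1)$, integration yields
\begin{equation}\label{obs}
\langle G_h(0)v(1),v(1)\rangle\le C_*^2+o(1)\quad\text{as }h\to0 .
\end{equation}

\emph{Step 3: the initial data.} Fix a non-zero $\varphi\in C_c^\infty(\mathbb R^d)$ and take $Y_0=(0,w^h)$, where
\[
w^h=c_h\operatorname{div}\Big[(a_0\otimes\xi_0-\xi_0\otimes a_0)\,\varphi\big(h^{-1/2}(x-x_0)\big)e^{ix\cdot\xi_0/h}\Big],\qquad\|w^h\|_1=1 .
\]
For small $h$, this field is solenoidal and compactly supported in $\Omega$. Up to $o(1)$ in $L^2$, $|D|w^h$ is a normalized coherent state at $(x_0,\xi_0)$, polarized along $a_0$. Also $w(1)-w^h=\int_0^1q\,dt$ is bounded in $H_2$, so $G_h(0)|D|(w(1)-w^h)=O(h)$. The left side of \eqref{obs} therefore tends to $g_0(x_0,\xi_0)a_0\cdot a_0$.

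We obtain $|a(s_*)|\le C_*e^{\nu_0s_*}$ for every $s_*$ and every interior ray. By continuity the same holds for $x_0\in\Gamma$. Hence $\Lambda(U)\le\nu_0$.
\end{proof}

\section{Full System}\label{sec:full}
In the shifted variables, the closed loop system for \eqref{pert} is
\begin{equation}\label{mild}
Y(t)=e^{t\Gc_K}Y_0-\int_0^te^{-\nu_0s}e^{(t-s)\Gc_K}\Bc[(z\cdot\nabla)z](s)\,ds,\qquad z=q-bw .
\end{equation}
The factor $e^{-\nu_0s}$ makes boundedness of the semigroup sufficient.

\begin{Lemma}\label{equiv}
A feedback $K$ attains the critical rate if and only if $e^{t\Gc_K}$ is bounded on $\Vf$. The solution in \eqref{goal} is then unique in $C([0,\infty);\Vf)$.
\end{Lemma}

\begin{proof}
Since $H_1\subset L^6$ and $H_{1/2}\subset L^3$, we have $\|\Pb(z_1\cdot\nabla)z_2\|_{-1/2}\le C\|z_1\|_1\|z_2\|_1$. Suppose that the semigroup is bounded. By \eqref{smooth}, its norm from $\Xf$ to $\Vf$ is at most $C(1+t^{-3/4})$. Moreover,
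\[
\sup_{t>0}\int_0^t\big(1+(t-s)^{-3/4}\big)e^{-\nu_0s}\,ds<\infty .
\]
So the integral in \eqref{mild} comes from a bounded bilinear map on $C_b([0,\infty);\Vf)$. For small $Y_0$, the Banach fixed point theorem gives a solution with $\sup_t\|Y(t)\|_\Vf\le C\|Y_0\|_\Vf$. This is \eqref{goal}. The same estimate on short intervals gives uniqueness.

Conversely, assume \eqref{goal}, and let $Y_\varepsilon$ be the solution with initial value $\varepsilon Y_0$. For each fixed $t$, \eqref{mild} gives $\varepsilon^{-1}Y_\varepsilon(t)=e^{t\Gc_K}Y_0+O(\varepsilon)$. Letting $\varepsilon\to0$ bounds the semigroup.
\end{proof}

\begin{Theorem}\label{main}
Let $d\in\{2,3\}$ and let $U$ be a smooth steady state.
\begin{itemize}
\item[(a)] Under \textup{(H1)}, the critical rate is attained by a feedback with values in the span of finitely many Stokes eigenfunctions.
\item[(b)] Under \textup{(H1)} and \textup{(H2)}, or under \textup{(H3)}, it is attained by a finite-rank feedback with values in $C_c^\infty(\Oc)^d$, for every non-empty open $\Oc\subset\Omega$.
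\item[(c)] If $\Lambda(U)>\nu_0$, it is attained by no $K\in\Lc(\Vf,H^2(\Omega)^d)$.
\item[(d)] If $I(U)>0$, it is attained by no finite-rank $K\in\Lc(\Vf,L^2(\Omega)^d)$.
\end{itemize}
\end{Theorem}

\begin{proof}
Use Lemma \ref{equiv}. Parts (a) and (b) follow from Proposition \ref{pos}. Part (c) follows from Proposition \ref{neg} with $f=KY$. In case (d), Theorem \ref{spec} provides an eigenvalue of $\Gc_K$ with positive real part.
\end{proof}

\begin{Remark}
For $d=2$, the condition $I(U)>0$ says that the mean kinetic energy exceeds $\kappa+\eta\lambda$. Strain alone can also be an obstruction. At a stagnation point where $DU$ is symmetric, choose $a(0)$ and $\xi(0)$ along eigenvectors. This gives $\Lambda(U)\ge s_{\max}$ at that point.
\end{Remark}

We finally return to the model of \cite{ABM}, where the memory starts from zero.

\begin{Theorem}\label{zero}
There are $\varepsilon_0,C>0$, depending only on $\Omega,\Oc,\eta,\kappa,\lambda$, with the following property. Let $U$ be a smooth steady state with $\|U\|_{C^1}\le\varepsilon_0$. Then there is a finite-rank feedback $K$, with values in $C_c^\infty(\Oc)^d$, such that for $m_0=0$ and $\|y_0-U\|_1\le\varepsilon_0$, the solution of \eqref{model} with $u=K(y-U,m-U/\lambda)$ is global and satisfies
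\[
\|y(t)-U\|_1+\|m(t)-U/\lambda\|_1\le Ce^{-\nu_0t}\big(\|y_0-U\|_1+\|U\|_1\big)\quad\text{for all }t\ge0 .
\]
\end{Theorem}

\begin{proof}
Here $w_0=-U/\lambda$, and (H3) holds for small $\varepsilon_0$. It suffices to show that $\rho$ and $C$ in \eqref{goal} can be chosen independently of $U$.

The bounds for $T$, $F$ and $C_0$, and the constants in the second half of the proof of Lemma \ref{resolv}, are uniform for small $\|U\|_{C^1}$. Also, $\Gc$ differs from its value at $U=0$ by $O(\|U\|_{C^1})$ in $\Lc(\Vf,\Xf)$. Fix small circles, not enclosing zero, around the non-zero eigenvalues that lie in $\Re\delta\ge0$ when $U=0$. Define $\Pi$ by these circles for all small $U$. Then $\Pi$ depends continuously on $U$. The function $(\delta-\Gc)^{-1}(1-\Pi)$ is uniformly bounded for $\Re\delta\ge0$, $|\delta|\ge r_1$: use a Neumann series outside the circles and the maximum principle inside. Steps 1 and 2 of Proposition \ref{pos}(b) thus give \eqref{bdd} uniformly.

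Let $K_0$ be the feedback constructed there for $U=0$, and take $K=K_0\Pi$. The closed loop on the range of $\Pi$ is a small perturbation of a fixed exponentially stable finite-dimensional system. So $e^{t\Gc_K}$ is bounded uniformly in $U$, and the proof of Lemma \ref{equiv} gives uniform $\rho$ and $C$.
\end{proof}

\appendix
\section{Stabilizability on the Torus}\label{app}
Let $\Omega$ be a flat torus of dimension two or three, and let $U$ be a smooth steady state on it. Perturbations and controls are taken with mean zero.

\begin{Theorem}\label{torus}
If $\Lambda(U)<\nu_0$, the critical rate is attained by a feedback acting on finitely many Fourier modes. If $\Lambda(U)>\nu_0$, it is attained by no bounded feedback with values in $H^2$.

For $d=2$ and $U=(V(x_2),0)$, one has $\Lambda(U)=\eta^{-1}\max V^2$. So the first case occurs when $\max|V|<\sqrt{\kappa+\eta\lambda}$, and the second when $\max|V|>\sqrt{\kappa+\eta\lambda}$.
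\end{Theorem}

\begin{proof}
Take $\T=\Omega$, $\Pb=\Pt$ and $J=1$ in Section \ref{sec:lin}. The wall condition was used only in Step 1 of Lemma \ref{lyap}, where we now take $g=g_1$. The proofs of Proposition \ref{pos}(a), Proposition \ref{neg} and Lemma \ref{equiv} are unchanged. This proves the first two assertions.

For $d=2$, the vectors $a/|a|$ and $\omega$ form an orthonormal basis. Since $\operatorname{tr}S=0$, system \eqref{rays} gives
\[
\frac d{ds}\log\big(|a||\xi|\big)=\eta^{-1}(U\cdot\omega)^2 .
\]
For a shear flow, $\dot\xi_1=0$ and $\dot\xi_2=V'\xi_1$. Hence $|\xi(0)|\le(1+Cs)|\xi(s)|$, and so $\Lambda(U)\le\eta^{-1}\max V^2$. For the reverse inequality, start with $\xi=(1,0)$ on a line where $V^2$ is maximal. There $V'=0$, so $\xi$ and $x_2$ stay constant, and $|a(s)|=\exp(s\eta^{-1}\max V^2)$.
\end{proof}

\end{document}
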